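# Exact mean integrated squared error of polygonal distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2018) expanded the mean integrated squared error (MISE) of two families of polygonal smoothers of the empirical distribution function $F_n$, for Lipschitz densities bounded away from zero on $[0,1]$. We compute this MISE exactly for every $n\ge2$ and every continuous distribution with finite mean (with bounded support for the family that uses the endpoints). For densities bounded away from zero and infinity on $[0,1]$, we deduce that their expansion, with its $\mathcal O(n^{-3})$ remainder, holds if and only if the $L^2$ modulus of continuity of the density is $\mathcal O(t^{1/2})$. Under slightly stronger conditions we identify the $n^{-3}$ term. We then obtain the second order term for two classes of unbounded distributions: those with monotone light tails and those with balanced regularly varying tails. Finally, we prove that the midpoint polygon for unknown support has a smaller MISE than $F_n$ for every log-concave density and every $n\ge2$.

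*Keywords:* Distribution function estimation, Polygonal estimator, Spacings, Mean integrated squared error, Regular variation, Log-concavity. *MSC:* 62G05, 62G30, 62G20.

## 1. Introduction

Linear interpolation turns the empirical distribution function $F_n$ into a continuous estimator of a distribution function $F$ without any bandwidth. Estimators that do use a tuning parameter have a large literature. For kernel estimators, the gain in MISE over $F_n$ is of order $n^{-4/3}$ for smooth densities (Jones, 1990), and exact formulas for the MISE are available (Chacón et al., 2014; Oryshchenko, 2020). A recent construction from expected order statistics is due to Lando and Tedesco (2026).

Much less is known about interpolation. Read (1972) studied one interpolated estimator, with the error integrated against $\mathrm dF$. He found that it improves on $F_n$ for $n$ large, depending on $F$, and for all $n$ when $F$ is uniform. The closest work is Blanke and Bosq (2018), continued for quantiles in Blanke and Bosq (2021). They introduced two families $G_n^{(j,p)}$, $j=1,2$, $p\in[0,1]$, and their Theorem 3.6 states that

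$$\mathbb E\int_{-\infty}^\infty\big(G_n^{(j,p)}-F\big)^2\,\mathrm dt=\frac1n\int_0^1F(1-F)\,\mathrm dt-\frac{p(1-p)}{n^2}+\mathcal O\Big(\frac1{n^3}\Big)\tag{1}$$

when the density $f$ has support $[0,1]$ and is Lipschitz and bounded away from zero there. They left open the case of unbounded support and the comparison with $F_n$ for $p\in\{0,1\}$. Small samples were examined by simulation.

We replace (1) by an identity that holds for all $n\ge2$ and requires no density (Proposition 3.1 and Theorem 3.3). It has four consequences.

- The second order term of (1) is correct for every density that is positive almost everywhere on its support $[0,1]$. Gaps in the support can reverse its sign (Theorem 3.4).
- For densities bounded away from zero and infinity on $[0,1]$, we give a necessary and sufficient condition for (1). Under conditions weaker than those of (1), we find the third order term, which is the leading correction when $p\in\{0,1\}$ (Theorem 3.6).
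- For unbounded support and monotone light tails, the factor $p(1-p)$ is multiplied by the expected sample range. For balanced regularly varying tails another constant appears, and it can have either sign (Theorems 3.7 and 3.8).
- For all log-concave densities and all $n\ge2$, $G_n^{(2,1/2)}$ has a strictly smaller MISE than $F_n$ (Theorem 4.2).

Section 2 recalls the estimators and collects elementary facts. Section 3 contains the exact formula and the expansions, Section 4 treats small samples, and Section 5 lists what remains open. Two technical propositions are proved in Appendices A and B.

## 2. Polygonal distribution estimators

### 2.1. Definition

Throughout, $X_1,X_2,\dots$ are i.i.d. with a **continuous** distribution function $F$ and $\mathbb E|X_1|<\infty$. We take $n\ge2$ and put $N=n+1$. The ordered sample of size $n$ is $X^*_{1,n}<\dots<X^*_{n,n}$, and its spacings are $S_{k,n}=X^*_{k+1,n}-X^*_{k,n}$. If the support is bounded, $[a,b]$ is the smallest interval containing it, and we set $S_{0,n}=X^*_{1,n}-a$ and $S_{n,n}=b-X^*_{n,n}$.

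For $p\in[0,1]$, the estimator $G_n^{(j,p)}$ is the distribution function that interpolates linearly between the points

$$(x_-,0),\qquad\Big(X^*_{k,n},\frac{k-p}n\Big),\ k=1,\dots,n,\qquad(x_+,1).$$

For $j=1$, $(x_-,x_+)=(a,b)$, and every statement about $j=1$ presupposes a bounded support. For $j=2$,

$$x_-=X^*_{1,n}-(1-p)S_{1,n},\qquad x_+=X^*_{n,n}+pS_{n-1,n}.$$

We define the normalized excess risk $\Delta_n^{(j,p)}$ by

$$\mathbb E\int_{-\infty}^\infty\big(G_n^{(j,p)}-F\big)^2\,\mathrm dt=\frac1n\int_{-\infty}^\infty F(1-F)\,\mathrm dt+\frac{\Delta_n^{(j,p)}}{n^2}.$$

The first term on the right is the MISE of $F_n$. Thus smoothing improves on $F_n$ exactly when $\Delta_n^{(j,p)}<0$.

### 2.2. Properties

Write $X_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are i.i.d. uniform on $(0,1)$. Put

$$s_{k,n}=\mathbb ES_{k,n},\qquad r_n=\mathbb E(X^*_{n,n}-X^*_{1,n}),\qquad e_n=s_{1,n}+s_{n-1,n}.$$

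Fubini's theorem gives the classical formulas (David and Nagaraja, 2003)

$$s_{k,n}=\binom nk\int_0^1u^k(1-u)^{n-k}\,\mathrm dQ(u),\qquad r_n=\int_0^1\big(1-u^n-(1-u)^n\big)\,\mathrm dQ(u).\tag{2}$$

They show that $r_n-r_{n-1}=e_n/n$, that this quantity is nonincreasing in $n$, and that

$$\frac nNs_{1,N}\le s_{1,n},\qquad\frac nNs_{n,N}\le s_{n-1,n}.\tag{3}$$

For $x,y\ge0$, let

$$h(x,y)=\frac{xy}{x+y},\qquad\varphi_p(x,y)=2\int_0^p\min(x,ry)\,\mathrm dr,$$

with $h(0,0)=0$. Both functions are continuous, concave, homogeneous of degree one and nondecreasing in each argument. Also, $h\le\min(x,y)$ and $\varphi_p\le\min(2px,p^2y)$.

**Lemma 2.1.** *Let $\xi,\xi'$ be independent standard exponential variables. Then $\mathbb Eh(\xi,\xi')=\frac13$ and $\mathbb E\varphi_p(\xi,\xi')=2(p-\log(1+p))$. For $\mu,\mu'>0$,*

$$\mathbb Eh(\mu\xi,\mu'\xi')\ge\frac23\Big(\frac1\mu+\frac1{\mu'}\Big)^{-1},\qquad\mathbb E\varphi_{1/2}(\mu\xi,\mu'\xi')\ge\frac34\Big(\frac1\mu+\frac3{\mu'}\Big)^{-1}.$$

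*Proof.* The ratio $\xi/(\xi+\xi')$ is uniform and independent of $\xi+\xi'$, and a minimum of independent exponential variables is exponential. Hence

$$\mathbb Eh(\mu\xi,\mu'\xi')=\int_0^1\frac{2w(1-w)\,\mathrm dw}{(1-w)/\mu+w/\mu'},\qquad\mathbb E\varphi_p(\mu\xi,\mu'\xi')=\int_0^p\frac{2r\,\mathrm dr}{r/\mu+1/\mu'}.$$

Taking $\mu=\mu'=1$ gives the identities. The bounds follow from Jensen's inequality for the densities $6w(1-w)$ on $(0,1)$ and $8r$ on $(0,\frac12)$. □

## 3. Mean integrated squared error of polygonal estimators

### 3.1. Exact formula

Like Blanke and Bosq (2018), we expand the error around $F_n$. We then evaluate the cross term by adding one observation to the sample. Define

$$H_n=\sum_{k=1}^{n-1}\mathbb Eh(S_{k,N},S_{k+1,N}),$$

$$B_n^{(1,p)}=\frac{p^2}3s_{n,n}-\frac nN\mathbb E\big[(1-p)S_{n,N}+p\,h(S_{n,N},S_{N,N})\big],$$

$$B_n^{(2,p)}=\frac{p^3}3s_{n-1,n}-\frac nN\mathbb E\big[(1-2p)S_{n,N}+\varphi_p(S_{n,N},S_{n-1,N})\big].$$

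Let $\check B_n^{(j,p)}$ denote $B_n^{(j,p)}$ computed for the law of $-X_1$.

**Proposition 3.1.** *For $n\ge2$, $j=1,2$ and $p\in[0,1]$,*

$$\Delta_n^{(j,p)}=\Big(\frac13-p(1-p)\Big)r_n-\frac nNH_n+B_n^{(j,p)}+\check B_n^{(j,1-p)}.\tag{4}$$

*Proof.* With $D=n(G_n^{(j,p)}-F_n)$, we have

$$\Delta_n^{(j,p)}=\mathbb E\int D^2+2n\,\mathbb E\int D(F_n-F).$$

We shall use that the rank of $X_N$ among $X_1,\dots,X_N$ is uniform and independent of the ordered sample of size $N$.

Between consecutive observations $x<y$, $F_n$ is constant and

$$D(t)=\Big(\frac{t-x}{y-x}-\frac12\Big)+\Big(\frac12-p\Big).$$

So $\int_x^yD^2=(\frac13-p(1-p))(y-x)$, which yields the first term of (4). The first bracket in $D$ has the primitive $-\frac12h(t-x,y-t)$, which vanishes at $x$ and $y$. Integration by parts gives

$$2\int_x^yD(F_n-F)=-\int_x^yh(t-x,y-t)\,\mathrm dF(t)+(1-2p)\int_x^y(F_n-F).$$

Regarding $t$ as the value of $X_N$, we get

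$$\mathbb E\sum_{k=1}^{n-1}\int_{X^*_{k,n}}^{X^*_{k+1,n}}h(t-X^*_{k,n},X^*_{k+1,n}-t)\,\mathrm dF(t)=\frac{H_n}N.\tag{5}$$

Since $\mathbb E|F_n-F|\le2F(1-F)$ is integrable, $\mathbb E\int_{\mathbb R}(F_n-F)=0$. Moreover,

$$\mathbb E\int_{X^*_{n,n}}^\infty(1-F)=\mathbb E(X_N-X^*_{n,n})_+=\frac{s_{n,N}}N,$$

and similarly on the left. Therefore

$$\mathbb E\int_{X^*_{1,n}}^{X^*_{n,n}}(F_n-F)=\frac{s_{1,N}-s_{n,N}}N.\tag{6}$$

To the right of $X^*_{n,n}$, $D$ rises linearly from $-p$ to $0$ over a length $\Lambda$, where $\Lambda=S_{n,n}$ if $j=1$ and $\Lambda=pS_{n-1,n}$ if $j=2$. On this part $\int D^2=p^2\Lambda/3$ and, with $V=(X_N-X^*_{n,n})_+$,

$$2\,\mathbb E\int D(1-F)=-\mathbb E\Big[2p\int_0^{\min(V,\Lambda)}\Big(1-\frac v\Lambda\Big)\mathrm dv\Big].$$

The expression in square brackets is $pV+p\,h(V,\Lambda-V)$ if $j=1$, and $\varphi_p(V,S_{n-1,n})$ if $j=2$. It vanishes unless $X_N$ has rank $N$. In that case $V=S_{n,N}$, $S_{n-1,n}=S_{n-1,N}$ and, for $j=1$, $\Lambda-V=S_{N,N}$. Adding the contribution $-(1-2p)\frac nNs_{n,N}$ from (6), we obtain $B_n^{(j,p)}$. The left end follows by reflection, which exchanges $p$ and $1-p$. □

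To analyse $H_n$, let $T_k=S_{k,N}/(S_{k,N}+S_{k+1,N})$, and let $W_k$ be the same ratio for the sample $U_1,\dots,U_N$. The nonnegative quantity

$$\rho_n=\sum_{k=1}^{n-1}\mathbb E\big[(S_{k,N}+S_{k+1,N})(T_k-W_k)^2\big]$$

measures how far $F$ is from being linear over two consecutive spacings.

**Lemma 3.2.** *There is a function $d_n$, not depending on $F$, such that $|d_n(u)|\le Nu(1-u)^n$ and*

$$H_n+\rho_n=\frac{r_n}3-\int_0^1\big(d_n(u)+d_n(1-u)\big)\,\mathrm dQ(u).\tag{7}$$

*If the support is bounded, then $H_n\le(b-a)/3$.*

*Proof.* The identity $T(1-T)+(T-W)^2=(1-W)^2T+W^2(1-T)$ gives

$$H_n+\rho_n=\sum_{k=1}^{n-1}\mathbb E\big[(1-W_k)^2S_{k,N}+W_k^2S_{k+1,N}\big].$$

As in (5), this is $N$ times the expected sum, over consecutive points $x<y$ of $U_1,\dots,U_n$, of

$$\int_x^y\Big[\Big(\frac{y-t}{y-x}\Big)^2\big(Q(t)-Q(x)\big)+\Big(\frac{t-x}{y-x}\Big)^2\big(Q(y)-Q(t)\big)\Big]\mathrm dt=\int_x^yg(u-x,y-u)\,\mathrm dQ(u).$$

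Here

$$g(v,v')=\frac{v^3+v'^3}{3(v+v')^2}=\frac{v+v'}3-h(v,v').$$

For fixed $u$, the distances from $u$ to its left and right neighbours, on the event that both exist, have density $n(n-1)(1-v-v')^{n-2}$ on $(0,u)\times(0,1-u)$. This is a restriction of the density of $(A,A')=(U^*_{1,n},U^*_{2,n}-U^*_{1,n})$. Consequently,

$$H_n+\rho_n=\int_0^1N\,\mathbb E\big[g(A,A');\,A<u,\ A'<1-u\big]\,\mathrm dQ(u).$$

The ratio $A/(A+A')$ is uniform and independent of $A+A'$, which has mean $2/N$. So $N\,\mathbb Eg(A,A')=\frac13$, and the last assertion follows because $g\ge0$.

The events $\{A>u\}$ and $\{A'>1-u\}$ are disjoint. The first has probability $(1-u)^n$, and conditionally on it $(A,A')$ has the law of $(u+(1-u)A,(1-u)A')$. Since $g$ is homogeneous and $|\partial g/\partial v|\le\frac23$,

$$N\,\mathbb E[g(A,A');A>u]=(1-u)^n\Big(\frac{1-u}3+\vartheta Nu\Big)\quad\text{with }|\vartheta|\le\tfrac23.$$

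Write this as $\frac13(1-u)^n+d_n(u)$. Then $d_n$ satisfies the stated bound. The second event is symmetric, and (2) gives (7). □

We can now state the general form of (1).

**Theorem 3.3.** *For every continuous $F$ with finite mean, every $n\ge2$ and every $p\in[0,1]$,*

$$\Delta_n^{(j,p)}=-p(1-p)\,r_n+\frac nN\rho_n+\frac{r_n}{3N}+\varepsilon_n^{(j,p)},$$

*where $|\varepsilon_n^{(2,p)}|\le\frac73e_n$ and, for bounded support, $|\varepsilon_n^{(1,p)}|\le2e_n+\frac13(b-a-r_n)$.*

*Proof.* By (4) and (7),

$$\varepsilon_n^{(j,p)}=\frac nN\int_0^1\big(d_n(u)+d_n(1-u)\big)\,\mathrm dQ(u)+B_n^{(j,p)}+\check B_n^{(j,1-p)}.\tag{8}$$

By (2) and (3), the first term is at most $\frac nNe_N\le e_n$ in absolute value. The bounds on $h$ and $\varphi_p$, together with (3), give

$$-s_{n-1,n}\le B_n^{(1,p)}\le\tfrac13s_{n,n},\qquad-s_{n-1,n}\le B_n^{(2,p)}\le\tfrac43s_{n-1,n}.\tag{9}$$

The reflected bounds hold for $\check B_n^{(j,1-p)}$. □

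### 3.2. Bounded support

We first make no regularity assumption. Let $\ell=b-a$, let $\sigma$ be the Lebesgue measure of the support, and let $\lambda$ be that of $\{t:0<F'(t)<\infty\}$.

**Theorem 3.4.** *If $F$ is continuous with bounded support, then for $j=1,2$ and $p\in[0,1]$,*

$$-p(1-p)\ell+\frac{\ell-\sigma}3\le\liminf_{n\to\infty}\Delta_n^{(j,p)}\le\limsup_{n\to\infty}\Delta_n^{(j,p)}\le-p(1-p)\ell+\frac{\ell-\lambda}3.$$

*Proof.* By (2) and dominated convergence, $r_n\to\ell$ and $e_n\to0$. As $H_n$ is bounded, (4) and (9) give

$$\Delta_n^{(j,p)}=\Big(\frac13-p(1-p)\Big)\ell-H_n+o(1).$$

Fix $t$ with $0<F'(t)<\infty$. The probability that $[t-x/n,t+y/n]$ contains no observation tends to $e^{-F'(t)(x+y)}$. So the distances from $t$ to its two neighbours, multiplied by $n$, converge in law to $(\xi,\xi')/F'(t)$. By (5), Fatou's lemma and Lemma 2.1,

$$\liminf H_n\ge\int_{\{0<F'<\infty\}}\frac{\mathrm dF}{3F'}\ge\frac\lambda3.$$

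The gaps of the support correspond to the jumps of $Q$, whose total size is $\ell-\sigma$. Remove from $Q$ finitely many jumps, located at $u_1,\dots,u_m$ and of total size $J$. The result is again the quantile function of a continuous law, for which the sum $H_n$ is at most $(\ell-J)/3$ by Lemma 3.2.

This operation changes at most $2m$ of the random terms $h(S_{k,N},S_{k+1,N})$, namely those in which one uniform spacing contains some $u_i$. Each such term is bounded by its other spacing. That spacing is at most $\ell$ and tends to zero almost surely, because $Q$ has one-sided limits at $u_i$. Hence $\limsup H_n\le(\ell-J)/3$, and we let $J\uparrow\ell-\sigma$. □

If $F$ has a density that is positive almost everywhere on its support, then $\lambda=\sigma$ and the limit exists. When the support is $[0,1]$, the limit is $-p(1-p)$, however irregular the density is. When there are gaps, the midpoint polygons ($p=\frac12$) eventually beat $F_n$ if $\sigma>\ell/4$, and eventually lose to it if $\sigma<\ell/4$.

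To study the remainder, we use the following condition.

**Assumption 3.1 (A3.1).** *$F$ has support $[0,1]$ and a density satisfying $0<c_0\le f\le c_1<\infty$ there.*

Write $\|\cdot\|_v$ for the norm of $L^2(0,1-v)$, and put

$$\eta(v)=\|f(\cdot+v)-f\|_v,\qquad\omega(t)=\sup_{0<v\le t}\eta(v).$$

The next result is proved in Appendix A.

**Proposition 3.5.** *Under A3.1, $\rho_n=\mathcal O(\omega(1/n)^2)$. Conversely, if $\rho_n=\mathcal O(n^{-2\alpha})$ for some $\alpha\in(0,\frac12]$, then $\omega(t)=\mathcal O(t^\alpha)$ as $t\to0$.*

**Theorem 3.6.** *Assume A3.1, and fix $j\in\{1,2\}$ and $p\in[0,1]$.*

*(a) For $\alpha\in(0,\frac12]$, we have $\Delta_n^{(j,p)}=-p(1-p)+\mathcal O(n^{-2\alpha})$ if and only if $\omega(t)=\mathcal O(t^\alpha)$. In particular, (1) holds if and only if $\omega(t)=\mathcal O(t^{1/2})$.*

*(b) If $\omega(t)=o(t^{1/2})$ and $f$, as a function on $[0,1]$, is continuous at $0$ and $1$, then*

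$$\Delta_n^{(j,p)}=-p(1-p)+\frac1n\Big(\frac13+\frac{\tau_j(1-p)}{f(0)}+\frac{\tau_j(p)}{f(1)}\Big)+o\Big(\frac1n\Big),$$

*where*

$$\tau_1(p)=-\frac56+\frac{5p}3-\frac{2p^2}3,\qquad\tau_2(p)=2\log(1+p)-\frac12-\frac{(1-p)^3}3.$$

*Proof.* (a) Every spacing is at most $1/c_0$ times the corresponding uniform spacing. So $e_n$ and $1-r_n=s_{0,n}+s_{n,n}$ are $\mathcal O(1/n)$. Theorem 3.3 gives

$$\Delta_n^{(j,p)}+p(1-p)=\frac nN\rho_n+\mathcal O\Big(\frac1n\Big),$$

and Proposition 3.5 applies.

(b) Now $n\rho_n\to0$, so

$$n\big(\Delta_n^{(j,p)}+p(1-p)\big)=\frac13+p(1-p)\,n(s_{0,n}+s_{n,n})+n\varepsilon_n^{(j,p)}+o(1).$$

We collect the terms belonging to the right end, using (8). The last three spacings, multiplied by $nf(1)$, converge in law to independent standard exponential variables. They are uniformly integrable by comparison with uniform spacings. Hence $nf(1)s_{n,n}\to1$ and, by Lemma 2.1,

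$$nf(1)B_n^{(1,p)}\to\frac{p^2}3-(1-p)-\frac p3,\qquad nf(1)B_n^{(2,p)}\to\frac{p^3}3-1+2\log(1+p).$$

For the uniform law, $\rho_n=0$, $H_n=\frac{n-1}{3(n+2)}$ and $r_n=\frac{n-1}{n+1}$. Thus (7) gives $n\int_0^1d_n(u)\,\mathrm du\to\frac16$. The bound on $d_n$ gives $n\int_0^1|d_n|\le1$ and $n\int_\delta^1|d_n|\to0$ for each $\delta>0$. Since $Q$ is Lipschitz and $Q'=1/(f\circ Q)$ tends to $1/f(1)$ at $1$,

$$n\int_0^1d_n(1-u)\,\mathrm dQ(u)\to\frac1{6f(1)}.$$

Adding $p(1-p)+\frac16$ to the limit of $nf(1)B_n^{(j,p)}$ gives $\tau_j(p)$. The left end follows by reflection. □

The condition $\omega(t)=\mathcal O(t^{1/2})$ defines the Besov space $B^{1/2}_{2,\infty}$. It holds for Hölder densities of order $\frac12$, and for all densities of bounded variation, including discontinuous ones.

Part (b) applies in particular under the assumptions of Blanke and Bosq (2018). For $p=0$ it gives

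$$n\Delta_n^{(j,0)}\to\frac13+\frac{\tau_j(1)}{f(0)}-\frac5{6f(1)},\qquad\tau_1(1)=\frac16,\quad\tau_2(1)=2\log2-\frac12.$$

The case $p=1$ is symmetric. Both signs occur in each family, according to the values of $f(0)$ and $f(1)$.

### 3.3. Unbounded support

When the tails are monotone, $\rho_n$ is controlled by the extreme spacings, up to a constant.

**Theorem 3.7.** *Let $F$ be continuous with finite mean, convex on $(-\infty,x_0]$ and concave on $[x_1,\infty)$, where $x_0\le x_1$.*

*(a) For all $n\ge2$ and $p\in[0,1]$,*

$$\big|\Delta_n^{(2,p)}+p(1-p)r_n\big|\le4e_n+3(x_1-x_0).$$

*(b) If the support is unbounded and $w(u)=Q(1-u)-Q(u)$ is slowly varying as $u\downarrow0$, then $r_n\sim w(1/n)$ and*

$$\Delta_n^{(2,p)}=-\big(p(1-p)+o(1)\big)\,w(1/n).$$

*Proof.* (a) Up to an additive constant, $Q=Q_1+Q_2+Q_3$, where

$$Q_1=\min(Q,x_0),\qquad Q_2=\max(Q,x_1),\qquad Q_3=\min(\max(Q,x_0),x_1).$$

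All three functions are nondecreasing, $Q_1$ is concave and $Q_2$ is convex. For a function $R$, put

$$S_k(R)=R(U^*_{k+1,N})-R(U^*_{k,N}),\qquad\delta_k(R)=W_k\big(S_k(R)+S_{k+1}(R)\big)-S_k(R).$$

Since $|T_k-W_k|\le1$ and $\delta_k$ is linear,

$$\rho_n\le\sum_k\mathbb E|\delta_k(Q)|\le\sum_{i=1}^3\sum_k\mathbb E|\delta_k(Q_i)|.$$

Given $U^*_{k,N}$ and $U^*_{k+2,N}$, the variable $W_k$ is uniform. Hence

$$2\,\mathbb E\delta_k(R)=\mathbb ES_{k+1}(R)-\mathbb ES_k(R).\tag{10}$$

Now $\delta_k(R)$ is the height of a chord above the graph of $R$. It is nonnegative for $Q_2$ and nonpositive for $Q_1$. By (10), the sums for $Q_2$ and $Q_1$ telescope, and they are at most $s_{n,N}/2$ and $s_{1,N}/2$. The sum for $Q_3$ is at most $2(x_1-x_0)$. With (3), we get

$$\frac nN\rho_n\le\frac{e_n}2+2(x_1-x_0).$$

Relation (10), applied at sample size $n$, also shows that the expected spacings of $Q_2$ are nondecreasing in $k$ and that those of $Q_1$ are nonincreasing. So $r_n\le(n-1)e_n+x_1-x_0$. Inserting these two bounds in Theorem 3.3 proves (a).

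(b) We use Potter's bounds (Bingham et al., 1987, Theorem 1.5.6): if $L$ is slowly varying at infinity and $\delta>0$, then $L(t')/L(t)\le2\max(t'/t,t/t')^\delta$ for all large $t,t'$.

In $r_n=\int_0^1w(u)\,n(1-u)^{n-1}\mathrm du$, the part outside any fixed neighbourhood of $0$ tends to zero, since $w$ is integrable. On the remaining part, substitute $u=y/n$. Potter's bounds and dominated convergence give $r_n\sim w(1/n)\to\infty$. As $r_n-r_{n-1}=e_n/n$ is nonincreasing,

$$e_n\le2(r_n-r_{\lfloor n/2\rfloor})=o(r_n),$$

and (a) applies. □

For unimodal laws one can take $x_0=x_1$. For $0<p<1$, the gain in MISE is equivalent to $p(1-p)n^{-2}\log n$ for the standard exponential law. For a finite normal mixture with largest component standard deviation $\sigma_{\max}$, it is equivalent to $2p(1-p)\sigma_{\max}n^{-2}\sqrt{2\log n}$. This covers all sixteen distributions simulated by Blanke and Bosq (2018).

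For heavier tails, the extreme spacings contribute to the leading term. Let $Y_1<Y_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. For $0<\gamma<1$, put $Z_k=Y_k^{-\gamma}-Y_{k+1}^{-\gamma}$ and

$$K(\gamma,p)=\Gamma(1-\gamma)\Big[\frac13-p(1-p)+\gamma\Big(\frac{p^3}3+2p-1\Big)\Big]-\mathbb E\varphi_p(Z_1,Z_2)-\sum_{k\ge1}\mathbb Eh(Z_k,Z_{k+1}).$$

**Theorem 3.8.** *Let $F$ be continuous. Suppose that $\mathbb P(|X_1|>t)$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1$, and that $\mathbb P(X_1>t)/\mathbb P(|X_1|>t)\to c\in[0,1]$. Choose $t_n$ with $n\,\mathbb P(|X_1|>t_n)=1$. Then*

$$\Delta_n^{(2,p)}/t_n\to c^\gamma K(\gamma,p)+(1-c)^\gamma K(\gamma,1-p).$$

*Moreover, $K(\gamma,\frac12)<0$ for $\gamma\le\frac12$, and $K(\gamma,\frac12)>0$ for $\gamma\ge\frac9{10}$.*

*Proof.* Note that $\mathbb EY_k^{-\gamma}=\Gamma(k-\gamma)/\Gamma(k)$ and $\mathbb EZ_k=\frac\gamma k\mathbb EY_k^{-\gamma}$.

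The hypotheses give $Q(1-y/n)/t_n\to c^\gamma y^{-\gamma}$, locally uniformly in $y>0$. So, for fixed $m$ and sample size $n$ or $N$, the $m$ largest observations divided by $t_n$ converge jointly in law to $(c^\gamma Y_k^{-\gamma})_{k\le m}$. The same holds for the $-X_i$, with $1-c$ in place of $c$.

For $1<\beta<1/\gamma$, Potter's bounds give $\mathbb P(\max_{i\le N}|X_i|>xt_n)\le Cx^{-\beta}$ for $x\ge1$ and large $n$. This provides uniform integrability. We can therefore pass to the limit, after division by $t_n$, in $r_n$, in the two boundary terms of (4), and in the first $m$ and last $m$ terms of $H_n$.

The other terms of $H_n$ sum to at most $\mathbb E(X^*_{N-m,N}-X^*_{m+1,N})$. Divided by $t_n$, this has a limit at most $2\,\mathbb EY_{m+1}^{-\gamma}$, which tends to zero as $m\to\infty$. The convergence follows.

For $p=\frac12$, the square bracket in $K$ equals $(2+\gamma)/24$. On $[Y_k,Y_{k+2}]$, the absolute slope of $y^{-\gamma}$ is at least $\gamma Y_{k+2}^{-\gamma-1}$. Also,

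$$\mathbb E\big[h(Y_{k+1}-Y_k,Y_{k+2}-Y_{k+1})\mid Y_{k+2}\big]=\frac{Y_{k+2}}{3(k+2)}.$$

Hence $\mathbb Eh(Z_k,Z_{k+1})\ge\frac13\mathbb EZ_{k+2}$. In the other direction, $h(Z_k,Z_{k+1})\le Z_{k+1}$ and $\varphi_{1/2}(Z_1,Z_2)\le Z_2/4$. Summing over $k$,

$$\frac{2+\gamma}{24}-(1-\gamma)\Big(1+\frac\gamma8\Big)\le\frac{K(\gamma,\frac12)}{\Gamma(1-\gamma)}\le\frac{2+\gamma}{24}-\frac{(2-\gamma)(1-\gamma)}6.$$

For $\gamma\le\frac12$, the right side is at most $\frac5{48}-\frac18<0$. For $\gamma\ge\frac9{10}$, the left side is at least $\frac{29}{240}-\frac9{80}>0$. □

For example, under Student's law with $\nu$ degrees of freedom, $G_n^{(2,1/2)}$ eventually beats $F_n$ if $\nu\ge2$, and eventually loses to it if $1<\nu\le\frac{10}9$.

## 4. Small sample behaviour

### 4.1. The uniform law

For the uniform law on $[0,1]$, the spacings are normalized exponential variables. So (4) and Lemma 2.1 give

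$$\Delta_n^{(1,p)}=-\frac{3n-1}{3(n+1)}\,p(1-p)-\frac n{3(n+1)(n+2)},$$

$$\Delta_n^{(2,p)}=\frac n{n+1}\Big(-p(1-p)+\frac{2\log(2+p(1-p))-1}{n+2}\Big).$$

The first family always improves on $F_n$ here, as Read (1972) found for his estimator. The estimators $G_n^{(2,0)}$ and $G_n^{(2,1)}$ never do.

### 4.2. Log-concave densities

Put $M=n+2$ and $s_k=s_{k,M}$, and let

$$\mathcal G_n=H_n+\mathbb E\varphi_{1/2}(S_{1,N},S_{2,N})+\mathbb E\varphi_{1/2}(S_{n,N},S_{n-1,N}).$$

The next result is proved in Appendix B.

**Proposition 4.1.** *If $F$ has a log-concave density, then $s_1\le2s_2$ and $s_{M-1}\le2s_{M-2}$. For $n=2$, we have $\mathcal G_2\ge\frac{17}{24}s_2$. For $n\ge3$,*

$$\mathcal G_n\ge\frac{47}{120}(s_2+s_{M-2})+\frac4{15}\sum_{k=3}^{M-3}s_k.$$

**Theorem 4.2.** *For every log-concave density and every $n\ge2$,*

$$\mathbb E\int_{-\infty}^\infty\big(G_n^{(2,1/2)}-F\big)^2\,\mathrm dt\le\mathbb E\int_{-\infty}^\infty(F_n-F)^2\,\mathrm dt-\frac{r_n}{192\,n^2}.$$

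*Proof.* By (4),

$$\Delta_n^{(2,1/2)}=\frac nN(\mathcal L_n-\mathcal G_n),\qquad\text{where }\mathcal L_n=\frac Nn\Big(\frac{r_n}{12}+\frac{e_n}{24}\Big).$$

It suffices to show that $\mathcal G_n\ge\frac{17}{16}\mathcal L_n$.

Obtain a sample of size $n$ by deleting two of $M$ observations at random. Let $\pi_k^0$ and $\pi_k^1$ be the probabilities that none, respectively exactly one, of the $k$ smallest observations is kept. Their nonzero values are

$$\pi_1^0=\frac2M,\qquad\pi_2^0=\frac2{M(M-1)},$$

$$\pi_1^1=\frac{M-2}M,\qquad\pi_2^1=\frac{4(M-2)}{M(M-1)},\qquad\pi_3^1=\frac6{M(M-1)}.$$

Then $\mathcal L_n=\sum_{k=1}^{M-1}\theta_ks_k$, where

$$\theta_k=\theta_{M-k}=\frac{M-1}{M-2}\Big(\frac{1-\pi_k^0-\pi_{M-k}^0}{12}+\frac{\pi_k^1+\pi_{M-k}^1}{24}\Big).$$

For $n=2$, this gives $\mathcal L_2=\frac18(s_1+s_3)+\frac16s_2\le\frac23s_2$. Proposition 4.1 then yields $\mathcal G_2\ge\frac{17}{16}\mathcal L_2$.

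For $n\ge3$, we have

$$\theta_1=\frac{M-1}{8M},\qquad\theta_2\le\frac1{12}+\frac1{4M}+\frac1{60},\qquad\theta_k\le\frac29\ \text{ for all }k,$$

where the term $\frac1{60}$ is present only when $M=5$. Thus $2\theta_1+\theta_2\le\frac7{20}$, and

$$\mathcal L_n\le\frac7{20}(s_2+s_{M-2})+\frac29\sum_{k=3}^{M-3}s_k.$$

Proposition 4.1 gives $\mathcal G_n\ge\frac{47}{42}\mathcal L_n$, which is enough. □

By Theorem 3.8, log-concavity cannot be weakened to unimodality with a finite mean.

## 5. Discussion

The MISE of a polygonal estimator is determined by pairs of consecutive spacings. For $0<p<1$, the gain over $F_n$ is governed by the expected range. It is reduced by the term $\rho_n$, and it can be cancelled by large gaps or very heavy tails. For smooth light-tailed densities, the gain remains of smaller order than that of a well tuned kernel estimator. On the other hand, it requires no tuning, and for $G_n^{(2,1/2)}$ it is guaranteed at every $n\ge2$ over the whole log-concave class.

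Three questions remain open. Theorem 3.4 gives only bounds when $\lambda<\sigma$. We have not located the change of sign of $K(\gamma,\frac12)$ between $\frac12$ and $\frac9{10}$, nor shown that it is unique. Finally, dependent observations are not treated here.

## References

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

D. Blanke and D. Bosq. Polygonal smoothing of the empirical distribution function. *Stat. Inference Stoch. Process.*, 21(2):263–287, 2018.

D. Blanke and D. Bosq. Piecewise linear continuous estimators of the quantile function. In *Advances in Contemporary Statistics and Econometrics*. Springer, 2021.

S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*, 24(1):35–48, 1996.

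J. E. Chacón, P. Monfort, and C. Tenreiro. Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.*, 84:223–230, 2014.

H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, third edition, 2003.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

M. C. Jones. The performance of kernel density functions in kernel distribution function estimation. *Statist. Probab. Lett.*, 9(2):129–132, 1990.

T. Lando and L. Tedesco. Nonparametric inference based on expected order statistics. arXiv:2605.25897, 2026.

V. Oryshchenko. Exact mean integrated squared error and bandwidth selection for kernel distribution function estimators. *Comm. Statist. Theory Methods*, 2020. arXiv:1606.06993.

R. R. Read. The asymptotic inadmissibility of the sample distribution function. *Ann. Math. Statist.*, 43:89–95, 1972.

## Appendix A. Proof of Proposition 3.5

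We sum the joint densities of three consecutive order statistics by the binomial theorem, as Blanke and Bosq (2018, Proposition A.1) do for two. For a sample of size $N$, the sum at $x<z<y$ is

$$Nn(n-1)\,f(x)f(z)f(y)\,\big(1-F(y)+F(x)\big)^{n-2}.$$

Put $f_s(x)=(F(x+s)-F(x))/s$, which lies in $[c_0,c_1]$. For $z=x+v$ and $y=x+s$, the difference $T_k-W_k$ equals

$$\frac vs\cdot\frac{f_s(x)-f_v(x)}{f_s(x)}.$$

Hence $\rho_n$ lies between two positive constant multiples of

$$n^3\int_0^1\int_0^s\frac{v^2}s\int_0^{1-s}\big(f_s(x)-f_v(x)\big)^2\big(1-sf_s(x)\big)^{n-2}\,\mathrm dx\,\mathrm dv\,\mathrm ds.\tag{A.1}$$

Below, $C$ denotes constants that do not depend on $n$ or $t$.

### A.1. Upper bound

Minkowski's inequality gives $\|f_s-f\|_s\le\omega(s)$, so $\|f_s-f_v\|_s\le2\omega(s)$ for $v\le s$. The function $\eta$ is subadditive, so $\omega(s)\le(1+ns)\,\omega(1/n)$. For $n\ge3$, it follows that

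$$\rho_n\le C\omega(1/n)^2\,n^3\int_0^\infty s^2(1+ns)^2e^{-c_0(n-2)s}\,\mathrm ds\le C\omega(1/n)^2.$$

### A.2. Converse

We use a dyadic argument of the kind behind Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2). Let $t$ be small and take $n=\lfloor1/t\rfloor$. Restrict (A.1) to $s\in(t/2,t)$ and $v\in(t/4,t/2)$. On this rectangle, $v^2/s\ge t/16$ and $(1-sf_s)^{n-2}\ge(1-c_1/n)^{n-2}$, which is bounded away from zero. So the average of $\|f_s-f_v\|_s^2$ over the rectangle is at most $C\rho_n\le Ct^{2\alpha}$.

Let $m(t)$ be the average of $\|f_s-f\|_s$ over $s\in(t/2,t)$. For $v\le s$,

$$\|f_s-f\|_s\le\|f_s-f_v\|_s+\|f_v-f\|_v.$$

Averaging and applying the Cauchy–Schwarz inequality gives $m(t)\le Ct^\alpha+m(t/2)$. Since $f\in L^2$, we have $m(t)\le\omega(t)\to0$. Iteration therefore yields $m(t)\le Ct^\alpha$.

The reflection $x\mapsto1-x$ leaves $\rho_n$ unchanged, so the same bound holds for the average of $\|f_s-f(\cdot+s)\|_s$. By the triangle inequality, the average of $\eta$ over $(t/2,t)$ is at most $Ct^\alpha$. Finally, averaging $\eta(v)\le\eta(s)+\eta(v-s)$ over $s\in(v/3,2v/3)$ gives $\eta(v)\le Cv^\alpha$ for all small $v$. □

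## Appendix B. Proof of Proposition 4.1

### B.1. Consequences of log-concavity

Let $I=f\circ Q$ and $q=Q'=1/I$. The function $I$ is positive and concave on $(0,1)$, because its right derivative $I'$ is the right derivative of $\log f$ evaluated at $Q$ (see Bobkov, 1996). Thus $q$ is convex, the function $\nu(u)=u(1-u)q(u)$ is bounded, and

$$-u\le\nu(u)I'(u)\le1-u.\tag{B.1}$$

Also, $uq(u)$ is nondecreasing and $(1-u)q(u)$ is nonincreasing. Equivalently, $F$ and $1-F$ are log-concave.

By (2), $ks_k=\mathbb E[U^*_{k,M}\,q(U^*_{k,M})]$, which is nondecreasing in $k$. Hence $s_1\le2s_2$, and $s_{M-1}\le2s_{M-2}$ follows by reflection.

### B.2. Comparison with exponential spacings

Fix $k\in\{2,\dots,n\}$ and put $m=M-k$. Given $U^*_{k,N}=u$, the spacings $S_{k-1,N}$ and $S_{k,N}$ are independent, with survival functions

$$\Big(\frac{F(Q(u)-t)}u\Big)^{k-1}\qquad\text{and}\qquad\Big(\frac{1-F(Q(u)+t)}{1-u}\Big)^{m-1}.$$

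Both are log-concave in $t$. The corresponding means are

$$\mu=\int_0^u\Big(\frac vu\Big)^{k-1}q(v)\,\mathrm dv,\qquad\mu'=\int_u^1\Big(\frac{1-v}{1-u}\Big)^{m-1}q(v)\,\mathrm dv.$$

We use a classical comparison from reliability theory (Barlow and Proschan, 1975). If $S>0$ has mean $\mu$ and a log-concave survival function, then $\mathbb P(S>t)-e^{-t/\mu}$ has integral zero and changes sign at most once, from positive to negative. Integrating against $\psi'$ shows that $\mathbb E\psi(S)\ge\mathbb E\psi(\mu\xi)$ for every nondecreasing concave Lipschitz function $\psi$.

Apply this to each argument of $h$ and $\varphi_{1/2}$ in turn. The lower bounds of Lemma 2.1 then hold, conditionally on $U^*_{k,N}$, for the pair $(S_{k-1,N},S_{k,N})$ taken in either order. It remains to bound from below

$$J_k(c,c')=\mathbb E\Big[\Big(\frac c\mu+\frac{c'}{\mu'}\Big)^{-1}\Big],\qquad c,c'>0.$$

### B.3. Study of $J_k$

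Since $q$ is convex, Jensen's inequality gives

$$\mu\ge\frac uk\,q\Big(u-\frac u{k+1}\Big),\qquad\mu'\ge\frac{1-u}m\,q\Big(u+\frac{1-u}{m+1}\Big).$$

Bounding $I$ by its tangent at $u$, we get

$$\frac\nu\mu\le k(1-u)-\frac k{k+1}\nu I',\qquad\frac\nu{\mu'}\le mu+\frac m{m+1}\nu I'.\tag{B.2}$$

Let $\langle\cdot\rangle$ denote the mean under the density proportional to $u^k(1-u)^mq(u)$. This is the law of $U^*_{k,N}$ reweighted by $\nu$, and (2) gives $\mathbb E\nu(U^*_{k,N})=km\,s_k/M$. Put $z=\langle u\rangle$.

We have $\nu I'=-u(1-u)q'/q$. Integration by parts, in which the boundary terms vanish because $\nu$ is bounded, gives

$$\langle\nu I'\rangle=k+1-(M+2)z.$$

From (B.1) we deduce that $z\le\frac{k+1}{M+1}$ and $1-z\le\frac{m+1}{M+1}$. From (B.2) we deduce that

$$\Big\langle\frac\nu\mu\Big\rangle\le\frac{k(m+1)}{k+1}\,z,\qquad\Big\langle\frac\nu{\mu'}\Big\rangle\le\frac{m(k+1)}{m+1}\,(1-z).$$

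Now $J_k(c,c')=\frac{km}Ms_k\,\big\langle(c\nu/\mu+c'\nu/\mu')^{-1}\big\rangle$. A last application of Jensen's inequality gives

$$J_k(c,c')\ge\frac{s_k}M\Big(c\,\frac{(m+1)z}{m(k+1)}+c'\,\frac{(k+1)(1-z)}{k(m+1)}\Big)^{-1}\ge\frac{M+1}M\cdot\frac{s_k}{c(1+\frac1m)+c'(1+\frac1k)}.\tag{B.3}$$

### B.4. Conclusion

By Section B.2,

$$\mathcal G_n\ge\frac23\sum_{k=2}^nJ_k(1,1)+\frac34J_2(1,3)+\frac34J_n(3,1).$$

If $n=2$, then $k=m=2$, and the first bound in (B.3) yields

$$\mathcal G_2\ge\Big[\frac13+\frac38\Big(\frac1{3-2z}+\frac1{1+2z}\Big)\Big]s_2\ge\frac{17}{24}s_2.$$

If $n\ge3$, we use the second bound. Since $km\ge2(M-2)$,

$$\frac M{M+1}\Big(2+\frac1k+\frac1m\Big)\le\frac{M(5M-8)}{2(M+1)(M-2)}\le\frac52,$$

so $\frac23J_k(1,1)\ge\frac4{15}s_k$. The same bound in (B.3) gives $\frac34J_2(1,3)\ge\frac18s_2$ and $\frac34J_n(3,1)\ge\frac18s_{M-2}$. Since $\frac4{15}+\frac18=\frac{47}{120}$, the proposition is proved. □
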